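# Stronger Almost-EFX Guarantees in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxations of envy-freeness up to any good (EFX) in the hypergraph setting, where agents are vertices, goods are edges, and a good matters only to the agents it contains. All our results concern (multi-)hypergraphs of girth at least 3, and all allocations are complete. For simple hypergraphs and subadditive valuations, we show that $\alpha_0$-EFX allocations exist, where $\alpha_0=0.7548\ldots$ is the real root of $\alpha^3+\alpha^2=1$. In the same setting we compute a $\frac34$-EFX allocation in polynomial time. The best previous factor was $\frac{\sqrt2}{2}\approx0.707$. For edge multiplicity 2, Kakatelis et al. (2026) obtained EF3X and $\frac23$-EFX allocations under additive valuations. We obtain EF2X under general monotone valuations and $\frac{\sqrt2}{2}$-EFX under subadditive valuations, both in pseudo-polynomial time. For multiplicity $k$ and monotone valuations, we improve their polynomial-time guarantee from EF$(2k)$X to EF$(k+1)$X.

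## 1 Introduction

Discrete fair division asks how to distribute indivisible goods among agents with different preferences. Envy cannot always be avoided, so one looks for allocations in which it is small. An allocation is *EFX* [8] if every envy vanishes once an arbitrary good is deleted from the envied bundle. Such allocations may fail to exist for submodular valuations [3], and their existence for additive valuations is unresolved.

This motivates restricting which agents compete for which goods. In the model of Christodoulou et al. [10], each good is an edge of a graph or hypergraph on the agents and is irrelevant to the agents outside it. EFX allocations exist on simple graphs [10] and on hypergraphs of girth at least 4 [15]. We study girth at least 3, where two agents share at most one edge and its repetitions. We consider two standard relaxations. *EF$k$X* deletes any $k$ goods, and *$\alpha$-EFX* tolerates residual envy by a factor $1/\alpha$.

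### 1.1 Our Contribution

Our starting point is the work of Kakatelis, Lianeas, Sgouritsa and Sotiriou [13]. In the table, every row assumes girth at least 3.

| Multiplicity | Previously | This paper |
|---|---|---|
| 2 | EF3X, additive; EF4X, monotone [13] | **EF2X, monotone** (Theorem 1) |
| $k$ | EF$(2k)$X, monotone [13] | **EF$(k+1)$X, monotone** (Theorem 2) |
| 1 | $\frac{\sqrt2}{2}$-EFX, subadditive [13, 14] | **$0.7548$-EFX, subadditive** (Theorem 3) |
| 2 | $\frac23$-EFX [13] and $\frac{\sqrt2}{2}$-EFX [1], additive | **$\frac{\sqrt2}{2}$-EFX, subadditive** (Theorem 4) |

Theorem 3 passes the factor $\frac{\sqrt2}{2}$, which is new even for additive valuations on these hypergraphs. Its $\frac34$ version runs in polynomial time, whereas the $\frac{\sqrt2}{2}$ algorithm of [13] is pseudo-polynomial. Theorems 1 and 4 show that both existence guarantees of [13] for simple hypergraphs hold without loss at multiplicity 2. Our EF2X construction is only pseudo-polynomial. In polynomial time, Theorem 2 gives EF3X at multiplicity 2 without assuming additivity.

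### 1.2 Related Work

**Approximate EFX.** For unrestricted subadditive instances, $\frac12$-EFX allocations exist [16], and no factor above $2^{-1/6}$ can be guaranteed [3]. For additive instances, the factor $0.618$ [6, 11] was recently raised to $\frac{\sqrt2}{2}$ [1].

**EFX with charity and EF2X.** Chaudhury et al. [9] find EFX allocations that leave fewer goods unallocated than there are agents. EF2X allocations exist for restricted additive valuations [4], for four agents with cancelable valuations [7], and on simple hypergraphs of girth at least 3 [14, 13]. Approximate EF$k$X is studied in [12].

**Multigraphs and hypergraphs.** EFX allocations exist on multigraphs with cancelable valuations [2]. They also exist on multi-hypergraphs of girth at least 4 under a restriction on the multiplicities at one vertex [15].

**Techniques we build on.**

- Minimal envied sets and improving cycles through non-envied agents come from [9].
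- Reaching EF2X by distributing a small remainder follows [4, 14].
- Orienting goods to non-envied endpoints and parking the rest follows [10, 15].
- The scales and tight paths behind Theorem 3 are the ranks of Farhadi et al. [11], as developed by Kaviani et al. [14]. Afshinmehr et al. [1] combine such scales with a discount on two-good bundles.
- The labels behind Theorem 4 are a form of the virtual valuations of [13], which extend ideas of [5].

The main new ingredients are the counting argument of Lemma 3 and the final exchanges of Section 4.4.

## 2 Preliminaries

There are $n$ agents $N$ and $m$ goods $M$. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. It is *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T$. We write $S+g$ for $S\cup\{g\}$ and identify a good with its singleton. Running times assume value queries and integer values bounded by some $V\ge2$. The existence statements hold for real values.

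**Allocations and fairness.** An allocation $X$ consists of disjoint bundles $X_1,\dots,X_n$. Its *pool* $P$ is the set of unallocated goods, and $X$ is *complete* if $P=\emptyset$. Its *welfare* is $\sum_i v_i(X_i)$. Agent $i$ *envies* a set $S$ if $v_i(S)>v_i(X_i)$.

The allocation is *$\alpha$-EFX* if $v_i(X_i)\ge\alpha\, v_i(X_j\setminus\{g\})$ for all $i,j$ and $g\in X_j$. It is *EFX* if this holds with $\alpha=1$. It is *EF$k$X* if nobody envies a set obtained by deleting $k$ goods from a bundle.

**Envy graph.** This graph has an arc $i\to j$ when $i$ envies $X_j$. A *source* is an agent whom nobody envies. *Rotating* a cycle gives each of its agents the bundle of the next one.

**The hypergraph setting.** Each good has an edge, which is a nonempty set of agents *incident* to it. Let $R_i$ be the set of goods incident to $i$. We assume $v_i(S)=v_i(S\cap R_i)$, and say that $i$ *sees* the goods $S\cap R_i$ in $S$. An *orientation* has $X_i\subseteq R_i$ for all $i$. *Trimming* replaces every $X_i$ by $X_i\cap R_i$, which changes no agent's value for her own bundle.

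A *patch* is the set of all goods with a given edge. The *multiplicity* is the largest size of a patch, and the hypergraph is *simple* if this is 1. The goods of a two-good patch are *twins*. Girth at least 3 means that no two agents lie in two different edges. We use it in the following form.

**Observation 1.** For $i\ne j$, the set $R_i\cap R_j$ is empty or a single patch.

## 3 Towards EF2X Allocations

### 3.1 Results and roadmap

**Theorem 1.** *Every instance with monotone valuations on a multi-hypergraph of girth at least 3 and multiplicity at most 2 has a complete EF2X allocation. One can be found in pseudo-polynomial time.*

**Theorem 2.** *Every instance with monotone valuations on a multi-hypergraph of girth at least 3 and multiplicity at most $k$ has a complete EF$(k+1)$X allocation. One can be found in polynomial time.*

*Proof roadmap.* We first find an orientation in which every envied bundle can take one more good. We then pad the bundles of sources with pool goods while they remain non-envied. If more goods remain than there are envied agents, we find an improving cycle. Otherwise the envied agents take the remaining goods, at most one each.

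### 3.2 EF2X for multiplicity at most 2

#### Step 1: A maximal orientation

Among the possibly partial EFX orientations, choose $X$ with maximum welfare and, subject to that, with the most allocated goods. Trimming preserves EFX, so no EFX allocation has larger welfare than $X$.

**Lemma 1.** *The orientation $X$ has the following properties.*

1. *Its envy graph is acyclic, and nobody envies a single pool good.*
2. *Every envied bundle has at most two goods.*
3. *Every pool good is incident to at most one source and to at least one envied agent.*

*Proof.* Rotating an envy cycle preserves EFX and increases welfare. So does replacing an agent's bundle by a pool good that she envies. This proves (1).

If $i$ envies $X_j$, then EFX forces $X_j\subseteq R_i$. Hence $X_j\subseteq R_i\cap R_j$, which proves (2).

Let $g\in P$ be incident to a source $s$ who does not hold a twin of $g$. Any other agent incident to $g$ sees only $g$ in $X_s+g$. Every agent not incident to $g$ values $X_s+g$ as she values $X_s$. So $g$ can be added to $X_s$ without creating envy, contrary to the choice of $X$.

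Thus a source incident to $g$ must hold its twin, and there is at most one such source. If she were the only agent incident to $g$, we could again give her $g$. This proves (3). ∎

If nobody is envied, (3) shows that $X$ is complete, and we are done. Otherwise, let every envied agent choose one agent who envies her as her parent. This gives a forest whose roots are the sources. Let $\Gamma\neq\emptyset$ be the set of roots that have a child. There are at least $|\Gamma|$ envied agents.

#### Step 2: Padding the sources

Start with $X'=X$. While there are a source $t$ and an unallocated good $g$ such that no agent, including $t$, envies $X'_t+g$, add $g$ to $X'_t$. This changes neither the agents' own values nor the envy graph, and it preserves EFX. Let $G$ be the set of goods that remain.

For every source $t$ and $g\in G$, choose an inclusion-minimal envied set $D(t,g)\subseteq X'_t+g$ and an agent $a(t,g)$ who envies it. This agent is incident to $g$, because she does not envy $X'_t$. Let $f(t,g)$ be the root of her tree. Write $s(g)$ for the source incident to $g$, when there is one. Then

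$$f(t,g)\in\Gamma\quad\text{or}\quad f(t,g)=s(g).\tag{1}$$

An *improving cycle* consists of distinct sources $t_1,\dots,t_p$ and distinct goods $g_1,\dots,g_p\in G$, with $p\ge1$, such that $f(t_h,g_h)=t_{h+1}$ for all $h$. Indices are taken modulo $p$.

**Lemma 2.** *There is no improving cycle.*

*Proof.* For each $h$, take the tree path from $t_{h+1}$ to $a(t_h,g_h)$. Give its last agent $D(t_h,g_h)$, and give every other agent on it the bundle of her successor. The paths lie in different trees, and every $t_h$ gives up her bundle, so this is an allocation. No bundle has an envied proper subset, and all agents on the paths gain strictly. This contradicts the maximality of the welfare. ∎

**Lemma 3.** $|G|\le|\Gamma|$.

*Proof.* Suppose $|G|\ge|\Gamma|+1$. Join $t\in\Gamma$ to $g\in G$ when $f(t,g)\in\Gamma$, and take a maximal matching $\mu$ in this bipartite graph. If $\mu$ covers $\Gamma$, then the map $t\mapsto f(t,\mu(t))$ on $\Gamma$ has a cycle, and this cycle is improving.

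So some root in $\Gamma$ is unmatched, and hence two goods $g,g'$ are unmatched. By maximality and (1), every unmatched $t\in\Gamma$ satisfies

$$f(t,g)=s(g)\notin\Gamma,\qquad f(t,g')=s(g')\notin\Gamma .$$

Suppose neither $f(s(g),g')$ nor $f(s(g'),g)$ lies in $\Gamma$. By (1), they equal $s(g')$ and $s(g)$, respectively. This gives an improving cycle of length one or two. By symmetry we may therefore assume $f(s(g),g')\in\Gamma$.

Give each vertex of $\Gamma\cup\{s(g)\}$ one labelled outgoing arc:

- a matched $t$ points to $f(t,\mu(t))$, with label $\mu(t)$;
- an unmatched $t\in\Gamma$ points to $s(g)$, with label $g$;
- $s(g)$ points to $f(s(g),g')$, with label $g'$.

This digraph has a cycle. All arcs labelled $g$ enter the same vertex, so the cycle uses at most one of them. Its labels are therefore distinct, contradicting Lemma 2. ∎

#### Step 3: Final allocation

*Proof of Theorem 1.* Starting from $X'$, give the goods of $G$ to distinct envied agents, as Lemma 3 permits. No value decreases, so the unchanged bundles still satisfy EFX.

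An enlarged bundle has at most three goods. If it has two, EF2X is immediate. If it has three, then one was a pool good and the other two formed a bundle of the EFX allocation $X$. None of the three is envied on its own, so EF2X holds again.

For the running time, start with the empty orientation. Each contradiction above describes a polynomial-time update. After trimming, the update increases the welfare, or preserves it and allocates more goods. There are at most $(nV+1)(m+1)$ updates. ∎

### 3.3 EF$(k+1)$X for multiplicity at most $k$

*Proof of Theorem 2.* We maintain an orientation $X$, never decrease an agent's value, and preserve the following property.

> Every patch that somebody envies is exactly the bundle of one agent.

To establish it, let the agents in turn take their favourite remaining incident patch, if there is one.

Call a good *quiet* if nobody envies its patch. By the property and Observation 1, every envied bundle is a patch, and all goods in the pool or in the bundles of sources are quiet. Moreover, a set of quiet goods in $R_i$ is envied by no agent other than $i$.

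Rotate envy cycles and give pool goods to incident sources until neither operation is possible. Both preserve the property. If the pool is now empty, we are done. Otherwise, pool goods are incident only to envied agents. Define the forest, $\Gamma$, the padded allocation $X'$, the set $G$ and the map $f$ as in Section 3.2. Now $\Gamma\ne\emptyset$, and $f$ takes all its values in $\Gamma$.

If $|G|\ge|\Gamma|$, assign distinct goods of $G$ to the roots in $\Gamma$ and follow $f$ to obtain an improving cycle. Reallocate as in Lemma 2 and trim. Envied patches move whole, and each agent $a(t_h,g_h)$ receives only quiet goods. So the property is preserved, and we repeat.

If $|G|<|\Gamma|$, give the goods of $G$ to distinct envied agents. Every bundle is then non-envied or has at most $k+1$ goods, so the allocation is EF$(k+1)$X.

Each rotation or improving cycle gives some agent a patch that she strictly prefers to her previous bundle. This happens at most $nm$ times, so the running time is polynomial. ∎

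## 4 Towards Better Approximations of EFX

### 4.1 Further preliminaries

Valuations in this section are subadditive. Let $\rho_0=1/\alpha_0=1.3247\ldots$, so that $\rho_0^3=\rho_0+1$. Fix $\rho\in[\rho_0,\frac43]$ and put $\sigma=(\rho+1)/\rho^2$. Since $\rho^2\ge1+1/\rho$, we have

$$1<\sigma\le\rho,\qquad \rho^2\sigma=\rho+1,\qquad \rho^2y\ge x+y/\rho\quad\text{for }0\le x\le y.\tag{2}$$

Under an allocation $W$, agent $i$ *$\rho$-envies* $S$ if $v_i(S)>\rho\,v_i(W_i)$. A bundle is *safe* if nobody $\rho$-envies a proper subset of it. The allocation is $\frac1\rho$-EFX exactly when all its bundles are safe.

**Observation 2.** In a simple hypergraph of girth at least 3, the following bundles are safe:

- a single good;
- two goods, neither of which is $\rho$-envied;
- a bundle $W_i\subseteq R_i$ with no $\rho$-envied good, since any other agent sees at most one good in it.

### 4.2 Results and roadmap

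**Theorem 3.** *Every instance with subadditive valuations on a simple hypergraph of girth at least 3 has a complete $\alpha_0$-EFX allocation, where $\alpha_0=0.7548\ldots$ satisfies $\alpha_0^3+\alpha_0^2=1$. A complete $\frac34$-EFX allocation can be computed in time polynomial in $n$, $m$ and $\log V$.*

*Proof roadmap.* We scale the valuations so that everyone values her own bundle at least 1 and the pool at most $\rho$. An agent may hold several goods only if they are worth $\sigma$ to her. We then try to add the pool to a cheap bundle. This can fail only because some agent has value below $\sigma$.

Such an agent holds one inexpensive good, and any two of these goods form a safe bundle. Merging two of them frees an agent who can take the pool. When no suitable second good is available, we exchange the pool with a bundle in which every agent other than its owner sees at most one good.

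**Theorem 4.** *Every instance with subadditive valuations on a multi-hypergraph of girth at least 3 and multiplicity at most 2 has a complete $\frac{\sqrt2}{2}$-EFX allocation. One can be found in pseudo-polynomial time.*

*Proof roadmap.* Some bundles receive a bonus factor $\sqrt2$. At multiplicity 2, their holders can be made to see disjoint parts of the pool. They can therefore all use the pool in a single cycle rotation.

### 4.3 Basic subroutines

In Sections 4.3 and 4.4, the only structural assumption we use is that two agents share at most one good.

#### Removing envy towards designated bundles

**Lemma 4.** *Let $W$ be a complete allocation with some agents designated as* depots. *Suppose that no good held by a depot is $\rho$-envied, and that all other bundles are safe. Call a non-depot agent $i$* free *if $W_i\subseteq R_i$ and no good of $W_i$ is $\rho$-envied. If only free agents $\rho$-envy bundles of depots, then a complete $\frac1\rho$-EFX allocation can be computed in polynomial time.*

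*Proof.* For each depot $d$, move every good of $W_d\setminus R_d$ that is incident to a free agent to one such agent. No value decreases. The bundles of free agents remain safe by Observation 2. A free agent now sees at most one good in the bundle of a depot, so she does not $\rho$-envy it. No other agent $\rho$-envied it before. ∎

#### A pre-processing step

We may assume that some matching gives every agent a good of positive value to her. This reduction appears in [14, 1], and we recall its proof.

Suppose a maximum such matching misses an agent $i_0$. Let $A$ be the set of agents reachable from $i_0$ by alternating paths, and let $H$ be the set of goods they value positively. Then $H$ is matched onto $A\setminus\{i_0\}$. Allocate these goods as singletons. By subadditivity, the agents of $A$ value $M\setminus H$ at zero.

If $A=N$, give $M\setminus H$ to $i_0$. Otherwise, solve the instance on $N\setminus A$ and $M\setminus H$ recursively. In either case all bundles are safe.

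#### Priced allocations

Given scales $\theta_i>0$, write $w_i=v_i/\theta_i$. The *price* of a good is $\pi(g)=\max_i w_i(g)$. A *priced allocation* consists of an allocation $X$, scales, and a partition of the agents into *single* agents and *star* agents, with the following properties.

> **(P1)** A single agent $i$ holds exactly one good, and $w_i(X_i)=\pi(X_i)\ge1$.
>
> **(P2)** A star agent $i$ has $X_i\subseteq R_i$ and $w_i(X_i)=\sigma$.
>
> **(P3)** Every good not held by a single agent has price at most 1.

A *root* is a star agent, or a single agent whose good has price 1. There is a *tight arc* $i\to j$ if $j\neq i$ is single and $w_i(X_j)=\pi(X_j)$. Reachability refers to tight arcs, and every agent is reachable from herself. *Shifting* along a path gives each of its agents except the last the bundle of her successor.

A priced allocation is *stable* if it has two further properties.

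> **(P4)** Every agent is reachable from a root.
>
> **(P5)** If $i$ is reachable from the root $t$, then $w_i(X_t\cup P)\le\rho$.

**Lemma 5.** *A stable priced allocation exists.*

*Proof.* Among the matchings that give every agent a good of positive value, choose one maximizing the sum of the weights $\log v_i(g)$. Duality for the assignment problem gives numbers $\theta_i>0$ and $p_g\ge1$ with $v_i(g)\le\theta_ip_g$ for all $i,g$. Equality holds on matched pairs, and $p_g=1$ for unmatched goods. Declaring all agents single gives a priced allocation. We use two operations on priced allocations.

*Raise.* Suppose the set $U$ of agents not reachable from any root is nonempty. Its agents are single, their goods have price above 1, and no tight arc enters $U$. We may therefore multiply their scales by a common factor greater than 1, stopping when a root appears in $U$ or a tight arc enters $U$. Properties (P1)–(P3) are preserved, and the set of reachable agents grows.

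*Take.* Suppose $i$ is reachable from a root $t$ and $w_i(X_t\cup P)>\rho$. Shift along a tight path from $t$ to $i$, and declare the agents who receive a good single. Give $i$ the bundle $(X_t\cup P)\cap R_i$, and declare her a star agent. Increase $\theta_i$ until (P2) holds, which multiplies it by more than $\rho/\sigma\ge1$. Tightness preserves (P1). All goods of $X_t\cup P$ have price at most 1, so (P3) is preserved as well.

Consider the priced allocations whose scales are at least the initial ones. They satisfy $\theta_i\le v_i(M)$. For each of the finitely many choices of bundles and agent types, the feasible scales thus form a compact set. So some priced allocation among them maximizes $\prod_i\theta_i$. Neither operation applies to it, and hence it is stable. ∎

### 4.4 Simple hypergraphs of girth at least 3

**Lemma 6.** *From a stable priced allocation, a complete $\frac1\rho$-EFX allocation can be computed in polynomial time.*

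*Proof.* Let $X$ be the given allocation. Its pool $P$, scales and prices remain fixed, and all values below are scaled values. Put $q_i=w_i(X_i)\ge1$. By (P4) and (P5),

$$w_i(P)\le\rho\quad\text{for every agent }i.\tag{3}$$

Call $i$ *poor* if $q_i<\sigma$. Poor agents are single. Say that $j$ *locks* $i$ if $i$ is single and $w_j(X_i)>\rho q_j$. In that case (P1) gives $q_i>\rho q_j$, so $i$ is not poor.

In each construction below, agents who are not mentioned keep their bundles. We repeatedly use the following fact: if every agent has value at least $y/\rho$, then no good of price at most $y$ is $\rho$-envied. All values will be at least $1/\rho$, so the unchanged bundles of star agents are always safe.

**Step 1: Adding the pool to a root.** Give $P$ to any root $t$ in addition to $X_t$, and make her the depot. The non-depot agents who are not free are all locked. So Lemma 4 applies unless some agent $i\ne t$, locked by some $j$, satisfies

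$$1+w_i(P)\ \ge\ w_i(X_t\cup P)\ >\ \rho q_i\ >\ \rho^2q_j .$$

The first inequality holds because $i$ sees at most one good of $X_t$, and its price is at most 1. By (2) and (3), we may therefore assume that

$$\text{some poor agent $j$ locks an agent $i$ with } w_i(P)\ge q_j/\rho.\tag{4}$$

Let $c$ be an agent minimizing $q_c$. She is poor. Write $X_c=\{z\}$ and $q=q_c=\pi(z)$.

**Step 2: Giving the pool to a locked agent.** Take any pair $j,i$ as in (4). Replace the bundle of $i$ by $P$ and the bundle of $j$ by $X_i$. Agent $i$ has value at least $q_j/\rho$, and everyone else has value at least 1. Thus nobody $\rho$-envies $P$ or a good of price at most $q_j$. It remains to place $X_j$.

If $j\ne c$, give $c$ the safe pair $X_j+z$. If $j=c$ and some star agent is incident to $z$, add $z$ to her bundle, which remains safe. In both cases we are done. By (4), we may now assume both of the following.

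> **(A)** If a poor agent $j\ne c$ locks $i$, then $w_i(P)<q_j/\rho$.
>
> **(B)** No star agent is incident to $z$.

**Step 3: Adding the pool to $c$.** Return to $X$, and give $c$ the bundle $P+z$, as the depot. Lemma 4 applies unless some locked agent $a$ satisfies

$$w_a(P+z)>\rho q_a.\tag{5}$$

Fix such an agent, and let $j$ lock her. By (3), $a$ is incident to $z$. Since $a$ and $c$ share no other good, $j\ne c$. Subadditivity gives $q+w_a(P)>\rho^2q_j$.

If $j$ were poor, (2) would give $w_a(P)>q_j/\rho$, contradicting (A). Hence $q_j\ge\sigma$, and

$$w_a(P)>\rho+1-q>1.\tag{6}$$

Together with (3), this gives $q>1$. So all roots are star agents. By (P4), fix a tight path

$$t=a_0\to a_1\to\dots\to a_\ell=a$$

from a star agent $t$. We have $\ell\ge1$, because $a$ is single.

**Step 4: Poor agents that can reach $a$.** Suppose some $a_h$ with $h\ge1$ is poor or is locked by a poor agent other than $c$. Choose the largest such $h$.

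If $a_h$ is poor, put $j=a_h$ and use the path $a_h,\dots,a_\ell$. Otherwise, let $j\ne c$ be a poor agent who locks $a_h$, and use the path $j,a_h,\dots,a_\ell$. In either case $j$ is the only poor agent on the path used.

Starting from $X$, shift along this path. Every agent who receives a good has value at least $\sigma$. It remains to serve $a$ and to allocate $X_j$ and $P$.

- Suppose there is a poor agent $j'\ne j$. Give her $X_{j'}\cup X_j$, and give $P$ to $a$. By (6), all values are at least 1, so all bundles are safe.
- Otherwise $j=c=a_h$, and the shift used only tight arcs. Give $(P\cap R_a)+z$ to $a$, and give $X_t\cup(P\setminus R_a)$ to $t$, as the depot. By (5), all values are at least $\sigma$, and $a$ is free. A non-depot agent who is not free holds one good, whose price equals her value and exceeds $\rho\sigma$. She values the depot's bundle at most $1+\rho=\rho^2\sigma$. So Lemma 4 applies.

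We may therefore also assume the following.

> **(C)** No agent $a_h$ is poor or is locked by a poor agent other than $c$.

**Step 5: Two depots.** Starting from $X$, shift along the whole path from $t$ to $a$, and set

$$W_a=P\cup(X_t\cap R_a),\qquad W_c=(X_t\setminus R_a)+z .$$

This defines a complete allocation $W$, in which we make $a$ and $c$ the depots. All values are at least 1, so no good of a depot is $\rho$-envied. By (C), the agents $a_0,\dots,a_{\ell-1}$ have value at least $\sigma$.

The depots do not $\rho$-envy each other. Agent $a$ sees only $z$ in $W_c$. Agent $c$ shares only $z$ with $a$, so she sees only pool goods in $W_a$.

Consider a non-depot agent $i$ who is not free. She holds one good, values it at its price, and some agent $j$ $\rho$-envies it under $W$. If $j\notin\{a,c\}$, one of two cases holds.

- **(H)** Agent $j$ has value at least $\sigma$. Then $\rho\,w_i(W_i)>\rho^2\sigma=\rho+1$.
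- **(L)** Agent $j$ is poor and still holds $X_j$. By (C), agent $i$ is off the path, and $j$ locks her in $X$. By (2) and (A),
$$\rho\,w_i(W_i)>\rho^2q_j\ge q+q_j/\rho\qquad\text{and}\qquad w_i(P)<q_j/\rho .$$

In both cases,

$$\rho\,w_i(W_i)>1+w_i(P).\tag{7}$$

Lemma 4 applies unless a non-depot agent who is not free $\rho$-envies $W_c$ or $W_a$. We treat the two possibilities in turn.

*Case 1: such an agent $b$ $\rho$-envies $W_c$.* Every agent values $X_t$ at most $\sigma\le\rho$, so $b$ is incident to $z$. By (B), $b\neq t$. Hence $w_b(W_c)\le q+1\le\rho+1$.

Let $j$ be an agent who $\rho$-envies the good of $b$. Since $a$ and $c$ already share $z$ with $b$, we have $j\notin\{a,c\}$. The bound on $w_b(W_c)$ excludes (H), so (L) holds. Therefore

$$w_b(X_t)\ \ge\ w_b(W_c)-q\ >\ q_j/\rho\ >\ w_b(P).$$

Modify $W$ so that $a$ holds $P$, agent $b$ holds $X_t$, agent $j$ holds $X_b$, and $c$ holds $X_j+z$. The allocation is complete. Agent $b$ has value above $q_j/\rho$, and all others have value at least 1.

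Nobody $\rho$-envies $P$: for $b$ this follows from the last display, and for the others from (3). Nobody $\rho$-envies $X_t$ either. Both goods of $c$ have price at most $q_j$. So all bundles are safe.

*Case 2: such an agent $e$ $\rho$-envies $W_a$.* By (P5), $e$ is off the path. By (3), the set $X_t\cap R_a$ consists of one good $x$, and $e$ is incident to it. Thus $x$ is the only good that $e$ shares with $a$, and in particular $a$ does not $\rho$-envy $X_e$.

Since $w_e(W_a)\le1+w_e(P)$, inequality (7) fails for $e$. Consequently, $c$ is the only agent who $\rho$-envies $X_e$ under $W$. Obtain a complete allocation $W'$ from $W$ by setting

$$W'_a=(P\cap R_a)+z,\qquad W'_c=X_e,\qquad W'_e=X_t\cup(P\setminus R_a),$$

and make $e$ the only depot. Each of these three agents gains, and now has value above $\rho\ge\sigma$:

- Agent $a$ had value at most $\rho$ by (P5), and now has more by (5).
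- Agent $c$ receives a good that she $\rho$-envied.
- Agent $e$ shares no pool good with $a$, so she receives every good that she saw in $W_a$.

No value decreases. In particular, nobody $\rho$-envies $X_e$ any longer, so both $a$ and $c$ are free.

Let $i\ne e$ be an agent who is not free in $W'$. Her bundle is the same as in $W$. The only agents with value below $\sigma$ are the poor agents other than $c$. So the argument of (H) or (L) applies, and gives (7) for $i$.

If $i=t$, then $w_i(W'_e)\le\rho$ by (P5). Otherwise $w_i(W'_e)\le1+w_i(P)$. In neither case does $i$ $\rho$-envy $W'_e$. All goods of $W'_e$ have price at most 1, so Lemma 4 completes the proof. ∎

Lemmas 5 and 6 with $\rho=\rho_0$ prove the existence statement of Theorem 3. The running time is analysed in Section 4.6.

### 4.5 Multi-hypergraphs of girth at least 3 and multiplicity at most 2

*Proof of Theorem 4.* Label every bundle, and its holder, *open* or *closed*. Put $\tau_i=\sqrt2\,v_i(X_i)$ if $i$ is open, and $\tau_i=v_i(X_i)$ if she is closed. Call a labelled allocation *valid* if it has the following property.

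> For every agent $i$, we have $v_i(S)\le\tau_i$ whenever $S$ is an open bundle or a proper subset of a closed bundle.

The empty allocation is valid, and trimming preserves validity. Choose a valid orientation $X$ that lexicographically maximizes $\sum_i\tau_i$, then the number of allocated goods, and then the number of open agents.

**Step 1: $v_i(P)\le\tau_i/\sqrt2$ for every $i$.** Suppose some agent $j$ values a subset of $P$ above $\tau_j$. Take a subset that is inclusion-minimal over all such agents, and give it to such an agent as her new closed bundle. After trimming, this is a valid orientation with a larger sum.

Hence $v_j(P)\le\tau_j$ for all $j$. If $\sqrt2\,v_i(P)>\tau_i$, then $i$ can take $P\cap R_i$ as her new open bundle. This again preserves validity and increases the sum.

**Step 2: An open agent incident to a pool good holds its twin.** Otherwise, add the good to her bundle. By Observation 1, every other agent sees either the same goods as before or only the new good. Validity is preserved by Step 1, contradicting the choice of $X$. In particular, distinct open agents see disjoint parts of $P$.

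**Step 3: An acyclic graph.** For $i\ne j$, draw an arc $i\to j$ in each of the following cases:

1. $j$ is closed and $v_i(X_j)>\tau_i$;
2. $j$ is open, $i$ is closed, and $\sqrt2\,v_i(X_j)>\tau_i$;
3. both are open and $\sqrt2\,v_i(X_j\cup P)>\tau_i$.

Suppose this graph has a cycle. Along an arc of the first two kinds, let $i$ take $X_j$ with its label. Along an arc of the third kind, let $i$ take the open bundle $(X_j\cup P)\cap R_i$. The new bundles are disjoint by Step 2, and $\tau_i$ increases for every agent on the cycle.

To check validity, consider what an agent $h\ne i$ sees in a bundle of the third kind. If she sees a pool good, its twin was in $X_i$, so she sees nothing else. Otherwise she sees a subset of the open bundle $X_j$. Either way she values the bundle at most $\tau_h$. Trimming now contradicts the choice of $X$.

**Step 4: Final allocation.** Let $t$ be an agent with no incoming arc. If $t$ were closed, we could relabel her as open, preserving validity and improving the objective. So $t$ is open. Add $P$ to her bundle.

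An open agent $i\ne t$ has $v_i(X_t\cup P)\le\tau_i/\sqrt2=v_i(X_i)$. For a closed agent $i$, Step 1 and subadditivity give

$$v_i(X_t\cup P)\le v_i(X_t)+v_i(P)\le2\tau_i/\sqrt2=\sqrt2\,v_i(X_i).$$

By validity, every agent $i$ values any proper subset of any other bundle at most $\tau_i\le\sqrt2\,v_i(X_i)$. The allocation is therefore complete and $\frac{\sqrt2}{2}$-EFX. ∎

### 4.6 Running times

**Theorem 3.** Take $\rho=\frac43$, so that $\sigma=\frac{21}{16}$ and $\rho/\sigma=\frac{64}{63}$. Compute the initial priced allocation by the Hungarian method, using products and quotients in place of sums and differences of logarithms. Then alternate between restoring (P4) with at most $n$ Raise operations and performing one Take operation, until (P5) holds.

The scale of a root $t$ is $v_t(X_t)$ or $v_t(X_t)/\sigma$. Along a tight arc $i\to j$, we have $\theta_j=\theta_i\,v_j(X_j)/v_i(X_j)$. So every reachable agent has a rational scale with $O(n\log V)$ bits, lying in $[V^{-n}/\sigma,\,V]$.

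During a sequence of Raise operations, all agents who remain unreachable have had their scales multiplied by one common factor. This factor is the ratio of the new scale to the old scale of an agent who has just become reachable. Hence all numbers have polynomial length.

Scales never decrease, and each Take operation multiplies one of them by more than $\frac{64}{63}$. There are therefore $O(n^2\log V)$ Take operations. Lemma 6 then gives a $\frac34$-EFX allocation in polynomial time.

**Theorem 4.** Each contradiction in its proof describes a polynomial-time update that improves the objective and decreases no $\tau_i$. Each $\tau_i$ takes at most $2(V+1)$ values. Starting from the empty allocation, the number of updates is thus polynomial in $n$, $m$ and $V$.

## 5 Conclusion

On simple hypergraphs of girth at least 3, subadditive valuations admit approximations of EFX strictly better than $\frac{\sqrt2}{2}$. At multiplicity 2, EF2X remains attainable for monotone valuations and $\frac{\sqrt2}{2}$-EFX for subadditive ones.

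We do not settle whether complete exact EFX allocations always exist on simple hypergraphs of girth at least 3. It would also be interesting to compute the allocation of Theorem 1 in polynomial time, and to extend Theorem 3 to multiplicity 2.
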